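\documentclass[leqno,12pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbf I}
\newcommand{\lA}{\mathcal A}
\newcommand{\lG}{\mathcal G}
\newcommand{\lK}{\mathcal K}
\newcommand{\lS}{\mathcal S}
\newcommand{\lT}{\mathcal T}
\newcommand{\VA}{V_{\rm A}}
\newcommand{\VT}{V_{\rm T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{The Worst-Case Gap of the Harmonic Mean Relaxation for Stationary Diffusion with Multiple Phases and States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximization of a sum of $m$ energies for stationary diffusion in dimension $d\ge2$, over mixtures of any number of freely rotated materials. Replacing the mixture by the harmonic mean of the smallest principal conductivities gives a concave problem, which is known to be exact for one state and for radial sources on a ball. We study the factor by which it can overestimate the optimal energy in general.

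Suppose that the principal conductivities within each material differ by a factor of at most $\rho$, with no restriction on the contrast between materials. If $m\le d$ or $\rho\le2d$, the worst-case factor is exactly $\min\{m,d\}$. For every $\rho$, its supremum over $m$ is exactly $\max\{d,s\}$, where $s>0$ solves $s(s+d-2)=(d-1)\rho$. For $d\ge3$ and all $m$ and $\rho$, it has order $\min\{m,\sqrt\rho\}$ up to a squared logarithm. On a ball, the supremum over $m$ is unchanged if the family of sources, rather than each source, is required to be rotation invariant.
\end{abstract}

\section{Introduction}

The best arrangement of several conductors in a domain often exists only as a composite, and the homogenization method of Murat and Tartar \cite{MT} supplies the corresponding relaxed problem. Its admissible set is described by the G-closure of the given materials, which is unknown for general collections of anisotropic phases. It is therefore useful to know how much is lost by replacing it with something explicit.

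For energy maximization, Grbac, Ivec and Vrdoljak \cite{GIV} replace each mixture by an isotropic conductor whose conductivity is the harmonic mean of the smallest eigenvalues of the phases. This gives a concave problem in the local proportions, which they analyze through a saddle point. Its value $\VT$ is an upper bound for the true optimal value $\VA$. The two values agree for a single state, by results going back to Raitums \cite{R} and Tartar \cite{T1}. They also agree for any number of radial sources on a ball, as shown in \cite{V} for two isotropic phases and in \cite{GIV} for arbitrary phases.

It is noted in \cite{GIV} that this equivalence generally fails for several states. For two isotropic phases, the pointwise reason is contained in the work of Kohn and Strang \cite{KS} and Allaire and Francfort \cite{AF}. At infinite contrast and small gradients, the relaxed integrand is governed by the sum of the singular values of the gradient, and the convexified one by its Euclidean norm. A related loss of exactness for several loads in planar elasticity is discussed in \cite{TSM}. We know of no earlier sharp comparison of the optimal values $\VT$ and $\VA$.

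Our objective is such a comparison, uniformly over the number of materials, their amounts, their contrast and the sources. Let $\rho$ bound the ratio of the largest to the smallest eigenvalue within each material. For $m$ states in dimension $d\ge2$, we show that the best constant in $\VT\le C\VA$ is $\min\{m,d\}$ when $m\le d$ or $\rho\le2d$. Since the fluxes at a point span at most $d$ directions, one might expect states beyond the first $d$ never to matter. This is false precisely when $\rho>2d$. If the number of states is unrestricted, the best constant is
\[
\max\Bigl\{d,\ \tfrac12\Bigl(\sqrt{(d-2)^2+4(d-1)\rho}-(d-2)\Bigr)\Bigr\},
\]
which equals $\max\{2,\sqrt\rho\}$ in the plane. Thus the gap is unbounded in every fixed dimension $d\ge2$. The same examples show that the minimax duality gap of the true relaxed problem is unbounded.

The upper bound uses multicoated spheres, which combine the assemblages of Hashin and Shtrikman \cite{HS} and Schulgasser \cite{S}; see \cite[Chapter 7]{M}. Our contribution there is an estimate that is uniform in the number and contrast of the phases. The main lower bound uses sources oscillating on many separated scales, and shows that a design can adapt to only a small proportion of these scales. Two of its ingredients are borrowed. One is the polycrystal bound of Avellaneda, Cherkaev, Lurie and Milton \cite{ACLM}. The other is the idea, from quantitative homogenization \cite{AS,AKM}, of controlling errors by the increments of a subadditive Neumann energy.

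Section 2 formulates the problems and the results. Section 3 proves the upper bound, and Section 4 develops the multiscale argument. Section 5 contains the three examples that give the lower bounds. Section 6 treats rotation invariant families of sources on a ball.

\section{Formulation of the Problem and the Relaxation Gap}

Let $\Omega\subseteq\R^d$, $d\ge2$, be a nonempty bounded open set. We are given symmetric positive definite matrices $M_1,\dots,M_N$ and amounts $q_j>0$ with $\sum_jq_j=|\Omega|$. A classical design is a conductivity $\sum_j\chi_jR^\top M_jR$, where the $\chi_j$ are the characteristic functions of a measurable partition of $\Omega$ and $R$ is a measurable field of rotations. Eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_d$. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm. We put $Y=(0,1)^d$.

Let $f=(f_1,\dots,f_m)\in H^{-1}(\Omega)^m$, and let $u_i\in H^1_0(\Omega)$ solve $-\dv(A\nabla u_i)=f_i$. Positive weights can be absorbed into the sources, so we take the objective to be
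\begin{equation}\label{J}
J(A)=\sum_{i=1}^m\langle f_i,u_i\rangle
=\sum_{i=1}^m\max_{v\in H^1_0(\Omega)}\Bigl(2\langle f_i,v\rangle-\int_\Omega A\nabla v\cdot\nabla v\Bigr).
\end{equation}
It is nonincreasing in $A$ and homogeneous of degree $-1$.

We use the following standard properties of $H$-convergence \cite{A,T2}. Here $U$ is a bounded open set and $0<\alpha\le\beta$.
\begin{itemize}
\item[(H1)] The symmetric fields on $U$ with $\alpha\Id\le A\le\beta\Id$ form a compact metrizable space, and $H$-convergence passes to open subsets.
\item[(H2)] Suppose that $A_n$ $H$-converges to $A$, that $u_n\rightharpoonup u$ in $H^1(U)$, and that $\dv(A_n\nabla u_n)$ does not depend on $n$. Then $A_n\nabla u_n\rightharpoonup A\nabla u$ in $L^2$, and $A_n\nabla u_n\cdot\nabla u_n\to A\nabla u\cdot\nabla u$ in distributions. Every $u\in H^1(U)$ is the limit of such a sequence.
\item[(H3)] If $A$ is $Y$-periodic, then $A(nx)$ $H$-converges to the constant matrix $A^*$ given by $A^*e\cdot e=\min\int_YA(e+\nabla\varphi)\cdot(e+\nabla\varphi)$, with the minimum taken over periodic $\varphi$.
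\end{itemize}

Let $K$ be the simplex of proportions $\theta=(\theta_1,\dots,\theta_N)$, and let $\lK(\theta)$ be the set of effective conductivities attainable with proportions $\theta$. The measurable pairs $(\theta,A)$ with $A\in\lK(\theta)$ almost everywhere are exactly the limits of classical designs, weakly-$*$ in $\chi$ and in the sense of $H$-convergence in $A$ \cite{T2}. Set
\begin{align*}
\lT&=\Bigl\{\theta\in L^\infty(\Omega;K):\int_\Omega\theta_j=q_j,\ j=1,\dots,N\Bigr\},\\
\lA&=\{(\theta,A):\theta\in\lT,\ A\in\lK(\theta)\text{ a.e.}\},
\qquad
\frac1{\lambda_-(\theta)}=\sum_{j=1}^N\frac{\theta_j}{\lambda_1(M_j)}.
\end{align*}
With the labels of \cite{GIV}, the two problems to be compared are
\begin{align}
\VA&=\max_{(\theta,A)\in\lA}J(A),\tag{A}\\
\VT&=\max_{\theta\in\lT}I(\theta),\qquad I(\theta)=J(\lambda_-(\theta)\Id).\tag{T}
\end{align}
Every $A\in\lK(\theta)$ satisfies $A\ge\lambda_-(\theta)\Id$, so $\VA\le\VT$. Equality holds for $m=1$; see \cite{T1} and \cite[Section 2]{GIV}. Problem (B) of \cite{GIV}, posed over all matrices satisfying the Voigt--Reuss bounds, also has value $\VT$, so our results apply to it as well.

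For $\rho\ge1$, we consider materials satisfying
\begin{equation}\label{anis}
\lambda_d(M_j)\le\rho\,\lambda_1(M_j),\qquad j=1,\dots,N.
\end{equation}
Let $\Gamma(m,\rho)$ be the supremum of $\VT/\VA$ over all $N$, all materials satisfying \eqref{anis}, all amounts and all nonzero $f\in H^{-1}(\Omega)^m$. It is nondecreasing in both arguments. Let $s=s_d(\rho)$ be the positive root of
\begin{equation}\label{s}
s(s+d-2)=(d-1)\rho.
\end{equation}
Then $\sqrt\rho\le s\le\sqrt{(d-1)\rho}$, and $s\le d$ if and only if $\rho\le2d$.

\begin{theorem}\label{main}
For every $\Omega$ as above and every $\rho\ge1$, the following hold.
\begin{enumerate}
\item[(a)] $\Gamma(m,\rho)\le\min\{m,\max\{d,s\}\}$ for all $m\ge1$.
\item[(b)] If $m\le d$ or $\rho\le2d$, then $\Gamma(m,\rho)=\min\{m,d\}$.
\item[(c)] $\sup_m\Gamma(m,\rho)=\max\{d,s\}$.
\end{enumerate}
\end{theorem}

For finite $m>d$ and $\rho>2d$ we do not determine $\Gamma(m,\rho)$ exactly. The next result gives its order up to logarithms when $d\ge3$. In the plane the two bounds do not match.

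\begin{theorem}\label{rate}
Let $m\ge1$, $\rho\ge1$ and $k=\min\{m,\sqrt\rho\}$. Then $\Gamma(m,\rho)\le dk$. Moreover, with $c>0$ depending only on $d$,
\[
\Gamma(m,\rho)\ge\frac{c\,k}{\log^2(2k)}\quad\text{if }d\ge3,
\qquad
\Gamma(m,\rho)\ge c\sqrt{\frac{k}{\log(2k)}}\quad\text{if }d=2.
\]
\end{theorem}

\section{Upper Bound through Multicoated Spheres}

The harmonic mean cannot usually be realized in all directions at once. It can, however, be realized up to a factor that depends only on $d$ and $\rho$.

\begin{lemma}\label{sphere}
Assume \eqref{anis}. For each $\theta\in K$ there is $A^*\in\lK(\theta)$ with
\[
A^*\le\max\{d,s\}\,\lambda_-(\theta)\Id.
\]
\end{lemma}

\begin{proof}
Discard the phases with $\theta_j=0$, and number the others so that $a_j=\lambda_1(M_j)$ is nonincreasing in $j$. Divide the unit ball $B$ into shells $r_{j-1}<r<r_j$, where $r=|x|$ and $r_j^d=\theta_1+\dots+\theta_j$. Put $a(r)=a_j$ in the $j$-th shell, so that
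\begin{equation}\label{harm}
\int_0^1\frac{r^{d-1}}{a(r)}\,dr=\frac1{d\,\lambda_-(\theta)}.
\end{equation}
Fill this shell with $M_j$, rotated measurably so that $x/r$ is an eigenvector for $a_j$. The resulting field $A$ has radial conductivity $a$ and tangential conductivities at most $\rho a$.

Let $g$ solve
\[
(ar^{d-1}g')'=(d-1)\rho\,ar^{d-3}g,
\]
with $g$ and $ag'$ continuous, and with $g$ a positive multiple of $r^s$ for $r<r_1$. This choice is possible by \eqref{s}. The equation keeps $g$ and $g'$ positive, and we normalize by $g(1)=1$. For a unit vector $e$, the function $v=g(r)\,e\cdot x/r$ is Lipschitz and equals $e\cdot x$ on $\partial B$. The spherical mean of $(e\cdot x/r)^2$ is $1/d$. Hence, integrating by parts in the last step,
\begin{equation}\label{ball}
\frac1{|B|}\int_BA\nabla v\cdot\nabla v
\le\int_0^1a\Bigl(g'^2+(d-1)\rho\frac{g^2}{r^2}\Bigr)r^{d-1}\,dr=a(1)g'(1).
\end{equation}

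Put $y=g/(rg')$. Within each shell,
\[
ry'=1+(d-2)y-(d-1)\rho y^2,
\]
and $y\equiv1/s$ is a solution of this equation. In the core, $y=1/s$. Since $y/a$ is continuous, crossing $r_j$ outwards multiplies $y$ by $a_{j+1}/a_j\le1$. It follows that $0<y\le1/s$ throughout. Furthermore,
\[
\Bigl(\frac{r^dy}{a}\Bigr)'=\frac{r^{d-1}}{a}P(y),\qquad P(y)=1+2(d-1)y-(d-1)\rho y^2.
\]
The function $P$ is concave, with $P(0)=1$ and $P(1/s)=d/s$. Therefore $P(y)\ge\min\{1,d/s\}$, and \eqref{harm} gives
\[
\frac1{a(1)g'(1)}=\frac{y(1)}{a(1)}\ge\frac1{\max\{d,s\}\,\lambda_-(\theta)}.
\]

Finally, fill $Y$ up to a null set with disjoint scaled copies of $B$, and extend the design periodically. Its homogenized matrix $A^*$ lies in $\lK(\theta)$. The scaled copies of $v-e\cdot x$ form a function in $H^1_0(Y)$. Using it in (H3), together with \eqref{ball}, proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
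Let $\theta\in\lT$ take finitely many values. Applying Lemma \ref{sphere} to each value gives $(\theta,A)\in\lA$ with $J(A)\ge I(\theta)/\max\{d,s\}$. Any $\theta\in\lT$ is a uniform limit of such functions: partition $K$ into small sets and average $\theta$ over their preimages. Since $I$ is continuous under uniform convergence, $\VT\le\max\{d,s\}\VA$.

The equality of the two values for a single state gives
\[
\VT(f)\le\sum_i\VT(f_i)=\sum_i\VA(f_i)\le m\VA(f).\qedhere
\]
\end{proof}

Since $\max\{d,s\}\le d\sqrt\rho$, the upper bound in Theorem \ref{rate} follows too.

\section{Sources on Many Scales}

In this section there is a single material,
\begin{equation}\label{crystal}
M=\operatorname{diag}(1,\rho,\dots,\rho),
\end{equation}
and only its orientation is to be chosen. Then $\lambda_-=1$. Translations and dilations of the data do not change $\VT/\VA$, so we assume that $Y\subseteq\Omega$.

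Let $t=s/(d-1)$, and define the compact set
\[
\lG=\Bigl\{A=A^\top:\ \Id\le A\le\rho\Id,\quad\sum_{i=1}^d\frac t{\lambda_i(A)+t}\le1\Bigr\}.
\]
By \eqref{s}, the sum equals $1$ for $M$ and its rotations. The first assertion below is the polycrystal bound of \cite{ACLM}. We include its proof to cover every dimension.

\begin{lemma}\label{G}
For each bounded open $U$, the set $L^\infty(U;\lG)$ is $H$-closed. In particular, every admissible conductivity takes values in $\lG$. Each $A\in\lG$ satisfies
\begin{equation}\label{mean}
\lambda_2(A)\ge t,\qquad\int_{S^{d-1}}\frac{d\xi}{A\xi\cdot\xi}\le\frac1s,
\end{equation}
where $d\xi$ is the normalized surface measure.
\end{lemma}

\begin{proof}
For a $d\times d$ matrix $F$, let $T(F)=(\tr F)^2-\tr(F^2)$. In an orthonormal eigenbasis of a positive definite matrix $A$ with eigenvalues $a_i$,
\begin{align*}
\tr(FAF^\top)-tT(F)={}&\Bigl[\sum_i(a_i+t)F_{ii}^2-t\Bigl(\sum_iF_{ii}\Bigr)^2\Bigr]\\
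&+\sum_{i<j}\bigl(a_jF_{ij}^2+a_iF_{ji}^2+2tF_{ij}F_{ji}\bigr).
\end{align*}
Put $p_i=t/(a_i+t)$. By the Cauchy--Schwarz inequality and its equality case, the bracket is nonnegative for all $F$ if and only if $\sum_ip_i\le1$. In that case $p_i+p_j\le1$ for $i\ne j$, which means $a_ia_j\ge t^2$. The last sum is then nonnegative as well, and $\lambda_2(A)\ge t$. Thus $\sum_ip_i\le1$ is equivalent to
\begin{equation}\label{transl}
\tr(FAF^\top)\ge tT(F)\quad\text{for all }F.
\end{equation}

Let $A_n\in L^\infty(U;\lG)$ $H$-converge to $A$. For fixed $F$, choose $u_n\rightharpoonup Fx$ componentwise as in (H2), and apply \eqref{transl} to $A_n$ and $\nabla u_n$. The left side converges in distributions by (H2). So does the right side, because $T$ is a sum of $2\times2$ minors. Using a countable dense set of matrices $F$, we obtain \eqref{transl} for $A$ almost everywhere. The bounds $\Id\le A\le\rho\Id$ are preserved by (H1).

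For $A\in\lG$, the arithmetic--geometric mean inequality gives
\[
\frac{a_i}t=\frac{1-p_i}{p_i}\ge\frac{d-1}{p_i}\Bigl(\prod_{j\ne i}p_j\Bigr)^{1/(d-1)}.
\]
Multiplying over $i$ yields $\det A\ge s^d$. Computing the volume of $\{Ax\cdot x<1\}$ in polar coordinates gives $\int(A\xi\cdot\xi)^{-d/2}\,d\xi=(\det A)^{-1/2}$. Since $d/2\ge1$, Jensen's inequality completes the proof.
\end{proof}

For a cube $Q$, a field $A\in L^\infty(Q;\lG)$ and $g\in L^2(Q;\R^d)$, introduce the Neumann energy
\[
E_Q(A,g)=\max_{u\in H^1(Q)}\frac1{|Q|}\int_Q\bigl(2g\cdot\nabla u-A\nabla u\cdot\nabla u\bigr).
\]
For vector-valued $w$ we write $E_Q(A,\nabla w)=\sum_iE_Q(A,\nabla w_i)$. This energy has four properties that we need.
\begin{itemize}
\item[(E1)] $E_Q(A,g)\le|Q|^{-1}\int_QA^{-1}g\cdot g$, by pointwise maximization.
\item[(E2)] If $Q$ is divided into congruent cubes $Q'$, then $E_Q(A,g)$ is at most the mean of the numbers $E_{Q'}(A,g)$. This follows by restricting the maximizer.
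\item[(E3)] If $S$ is a constant skew matrix and $\varphi\in C_c^\infty(Q)$, then $E_Q(A,g+S\nabla\varphi)=E_Q(A,g)$. Indeed, $S\nabla\varphi$ is divergence free and compactly supported.
\item[(E4)] $E_Q(\cdot,g)$ is $H$-continuous. The mean-zero maximizers $u_n$ for $A_n$ are bounded in $H^1(Q)$ and satisfy $\int_Q(A_n\nabla u_n-g)\cdot\nabla v=0$ for all $v\in H^1(Q)$. By (H2), they converge weakly to the maximizer for $A$. It remains to use $E_Q(A_n,g)=|Q|^{-1}\int_Qg\cdot\nabla u_n$.
\end{itemize}

The next lemma is the main step. It turns an estimate on one scale, with an error given by a defect in Jensen's inequality, into an estimate on many scales whose total error stays bounded.

\begin{lemma}\label{stack}
Let $\Phi\ge0$ be continuous, convex and nondecreasing on the set of symmetric matrices $0\le b\le\Id$. Suppose that $w\in C_c^\infty(Y;\R^r)$ and $c_0\ge0$ satisfy
\begin{equation}\label{one}
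E_Y(A,\nabla w)\le c_0+\int_Y\Phi(A^{-1})-\Phi\Bigl(\int_YA^{-1}\Bigr)
\quad\text{for all }A\in L^\infty(Y;\lG).
\end{equation}
Then, for every positive multiple $m$ of $r$, there are $m$ sources in $C_c^\infty(\Omega)$ for which the material \eqref{crystal} gives
\[
\VT=\frac mr\int_Y|\nabla w|^2,\qquad\VA\le\frac mr\,c_0+\Phi(\Id)+1.
\]
\end{lemma}

\begin{proof}
For a cube $Q\subseteq Y$, define the symmetric matrix $b_A(Q)$ by $b_A(Q)e\cdot e=E_Q(A,e)$, $e\in\R^d$. Testing with affine functions, and using (E1), gives
\begin{equation}\label{sandwich}
\Bigl(\frac1{|Q|}\int_QA\Bigr)^{-1}\le b_A(Q)\le\frac1{|Q|}\int_QA^{-1}\le\Id.
\end{equation}
Let $\Phi_j(A)$ be the mean of $\Phi(b_A(Q))$ over the dyadic cubes $Q\subseteq Y$ of side $2^{-j}$. By (E2), together with the monotonicity and convexity of $\Phi$,
\[
0\le\Phi_0(A)\le\Phi_1(A)\le\dots\le\Phi(\Id).
\]
By \eqref{sandwich}, $\Phi_0(A)\le\Phi(\int_YA^{-1})$. The same bounds, Lebesgue's differentiation theorem and dominated convergence give $\Phi_j(A)\to\int_Y\Phi(A^{-1})$.

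Put $n=m/r$, and consider the inequality
\begin{equation}\label{finite}
E_Y(A,\nabla w)<c_0+\frac1n+\Phi_\ell(A)-\Phi_0(A).
\end{equation}
The fields satisfying it form an $H$-open subset of $L^\infty(Y;\lG)$, by (E4). These subsets increase with $\ell$, and by \eqref{one} they cover $L^\infty(Y;\lG)$. That space is compact by (H1) and Lemma \ref{G}. Hence there is one $\ell\ge1$ for which \eqref{finite} holds for all $A$.

Extend $w$ periodically. For $j=0,\dots,n-1$, put
\[
W^j(x)=2^{-j\ell}w(2^{j\ell}x)\ \text{ in }Y,\qquad W^j=0\ \text{ outside }Y.
\]
Take as sources the components of all the $-\Delta W^j$. Since $\lambda_-=1$, we have $\VT=\sum_j\int|\nabla W^j|^2=n\int_Y|\nabla w|^2$.

Let $A$ be admissible. Rescale each dyadic cube of side $2^{-j\ell}$ to $Y$, and apply \eqref{finite} to the rescaled conductivity. Averaging over these cubes and using (E2) gives
\[
E_Y(A,\nabla W^j)\le c_0+\frac1n+\Phi_{(j+1)\ell}(A)-\Phi_{j\ell}(A).
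\]
Dropping the integral over $\Omega\setminus Y$ in \eqref{J} shows that $J(A)\le\sum_jE_Y(A,\nabla W^j)$. The increments telescope, so $J(A)\le nc_0+1+\Phi(\Id)$.
\end{proof}

To verify \eqref{one}, we shall change the direction of the flux of a plane wave. For a unit vector $\xi$ and a vector $z$ with $z\cdot\xi=1$, set
\begin{equation}\label{turn}
L_{\xi,z}=\Id+z\otimes\xi-\xi\otimes z.
\end{equation}
Then $L_{\xi,z}\xi=z$ and $\|L_{\xi,z}\|\le1+2|z|$. By (E3), replacing a summand $\nabla\varphi$ of $g$ by $L_{\xi,z}\nabla\varphi$, where $\varphi\in C_c^\infty(Y)$, leaves $E_Y(A,g)$ unchanged.

\section{Examples}

\subsection{Two Isotropic Materials}\label{iso}

We show that $\Gamma(m,1)\ge m_0:=\min\{m,d\}$. The sources are chosen to saturate the comparison between singular values and the Euclidean norm mentioned in the introduction. It is enough to use $m_0$ of them.

Given $\eps>0$, choose $w\in C_c^\infty(\Omega;\R^{m_0})$ such that $\sigma=\nabla w$ satisfies
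\[
\|\sigma(x)\|\le1\ \text{ for all }x,\qquad\int_\Omega|\sigma|^2\ge(m_0-\eps)|\Omega|.
\]
For instance, take $w_i=\zeta(x)h(nx_i)/n$ with $n$ large. Here $h$ is smooth and periodic, $\max|h'|<1$, the mean of $h'^2$ is close to $1$, and $0\le\zeta\le1$ is a cutoff equal to $1$ on most of $\Omega$. Put $f=-\Delta w$. In this subsection constants may depend on $w$.

For $u\in H^1(\R^d;\R^{m_0})$, Plancherel's theorem gives $\|\dv(\sigma^\top u)\|_{L^2}\le\|\nabla(\sigma^\top u)\|_{L^2}$. Expanding both sides, we obtain
\begin{equation}\label{garding}
\|\sigma:\nabla u\|_{L^2}\le\|\nabla u\|_{L^2}+C\|u\|_{L^2}.
\end{equation}
Extend $u\in H^1_0(\Omega;\R^{m_0})$ by zero. Write $u=u'+u''$, where the two Fourier transforms are supported inside and outside the ball of radius $L$, respectively. Then
\[
\|\nabla u'\|_{L^\infty}\le CL^{d/2}\|\nabla u\|_{L^2},\qquad
\|u''\|_{L^2}\le CL^{-1}\|\nabla u\|_{L^2},
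\]
and $\|\nabla u''\|_{L^2}\le\|\nabla u\|_{L^2}$. Let $\omega\subseteq\Omega$ have positive measure. Applying \eqref{garding} to $u''$ and taking $L=|\omega|^{-1/(d+2)}$ gives
\begin{align*}
\int_\omega\sigma:\nabla u
&\le\bigl(C|\omega|L^{d/2}+|\omega|^{1/2}(1+C/L)\bigr)\|\nabla u\|_{L^2}\\
&\le|\omega|^{1/2}\bigl(1+C|\omega|^{1/(d+2)}\bigr)\|\nabla u\|_{L^2}.
\end{align*}

Now take $M_1=\Id$ in a small amount $q$, and $M_2=(1+q^{-2})\Id$. If $M_1$ occupies $\omega$, the sum maximized in \eqref{J} equals
\[
\Bigl(2\int_\omega\sigma:\nabla u-\int_\Omega|\nabla u|^2\Bigr)
+\int_{\Omega\setminus\omega}\bigl(2\sigma:\nabla u-q^{-2}|\nabla u|^2\bigr).
\]
This is at most $|\omega|(1+C|\omega|^{1/(d+2)})^2+Cq^2$. Every element of $\lA$ is a limit of classical designs with $|\omega|\to q$, and $J$ is $H$-continuous. Hence $\VA\le q(1+o(1))$ as $q\to0$.

The constant proportions $\bar\theta$ satisfy $1/\lambda_-(\bar\theta)\ge q/|\Omega|$, and therefore
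\[
\VT\ge I(\bar\theta)=\frac1{\lambda_-(\bar\theta)}\int_\Omega|\sigma|^2\ge(m_0-\eps)q.
\]
Letting $q\to0$ and then $\eps\to0$ gives $\Gamma(m,\rho)\ge\Gamma(m,1)\ge m_0$. Together with part (a), this proves Theorem \ref{main}(b).

\subsection{One Anisotropic Material and Many States}\label{aniso}

We show that $\VT/\VA$ comes arbitrarily close to $s$ for the material \eqref{crystal}. Fix $\eps>0$. The functions $\xi\mapsto(A_0\xi\cdot\xi)^{-1}$, $A_0\in\lG$, are equicontinuous on the sphere. By \eqref{mean}, there are unit vectors $\xi_1,\dots,\xi_r$ and positive weights $p_i$ with sum $1$ such that
\[
\sum_{i=1}^r\frac{p_i}{A_0\xi_i\cdot\xi_i}\le\frac1s+\eps\qquad\text{for all }A_0\in\lG.
\]
Given $\eta>0$, choose $\varphi_i\in C_c^\infty(Y)$ with
\[
\int_Y|\nabla\varphi_i|^2=1,\qquad\Bigl|\int_Y\nabla\varphi_i\otimes\nabla\varphi_i-\xi_i\otimes\xi_i\Bigr|\le\eta.
\]
A normalized multiple of $\zeta(x)\sin(L\xi_i\cdot x)$ has these properties, for a fixed nonzero cutoff $\zeta$ and large $L$. Put $w_i=\sqrt{p_i}\,\varphi_i$.

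For a constant matrix $A_0\in\lG$, define
\[
z_i=\frac{A_0\xi_i}{A_0\xi_i\cdot\xi_i},\qquad\tau_i=L_{\xi_i,z_i}\nabla w_i.
\]
We have $|z_i|\le\rho$ and $A_0^{-1}z_i\cdot z_i=(A_0\xi_i\cdot\xi_i)^{-1}$. Thus, if $\eta$ is fixed small enough in terms of $\eps$, $\rho$ and $d$,
\begin{equation}\label{const}
\sum_i\int_YA_0^{-1}\tau_i\cdot\tau_i\le\frac1s+2\eps.
\end{equation}
Moreover, $\sum_i|\tau_i|^2\le\Lambda$ on $Y$, with $\Lambda$ independent of $A_0$.

Now let $A\in L^\infty(Y;\lG)$, and put $b=A^{-1}$ and $D=\int_Y|b|^2-|\int_Yb|^2$. Since
\[
\int_Y\int_Y|b(x)-b(x')|^2\,dx\,dx'=2D,
\]
some value $A_0=A(x')\in\lG$ satisfies $\int_Y|b-A_0^{-1}|^2\le2D$. Use the fluxes $\tau_i$ belonging to this $A_0$. By (E3), (E1) and \eqref{const},
\[
E_Y(A,\nabla w)\le\sum_i\int_Yb\tau_i\cdot\tau_i
\le\frac1s+2\eps+\Lambda\sqrt{2D}
\le\frac1s+3\eps+\frac{\Lambda^2}{2\eps}D.
\]
This is \eqref{one} with $c_0=1/s+3\eps$ and $\Phi(b)=\Lambda^2|b|^2/(2\eps)$. The function $\Phi$ is convex and nondecreasing on positive semidefinite matrices. Since $\int_Y|\nabla w|^2=1$, Lemma \ref{stack} gives $m$ sources with
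\[
\frac{\VA}{\VT}\le\frac1s+3\eps+\frac rm\bigl(\Phi(\Id)+1\bigr).
\]
Letting $m\to\infty$ and then $\eps\to0$, we obtain $\sup_m\Gamma(m,\rho)\ge s$. With Subsection \ref{iso} and part (a), this proves Theorem \ref{main}(c).

\begin{remark}
This example also limits the saddle-point method itself. Let $\lS$ be the set of square integrable fluxes with $-\dv\sigma_i=f_i$. The complementary energy principle gives
\[
\VA=\max_{\lA}\min_{\lS}\sum_i\int_\Omega A^{-1}\sigma_i\cdot\sigma_i.
\]
For the material \eqref{crystal}, the mean of $R^\top M^{-1}R$ over all rotations is at least $\Id/d$. Testing with constant orientations therefore yields
\[
\inf_{\lS}\sup_{\lA}\sum_i\int_\Omega A^{-1}\sigma_i\cdot\sigma_i
\ge\frac1d\min_{\lS}\sum_i\int_\Omega|\sigma_i|^2=\frac{\VT}d.
\]
Hence the supremum over the sources of the ratio between the min-max and max-min values is at least $s/d$, which tends to infinity with $\rho$. Even with full knowledge of the G-closure, a trial flux chosen independently of the design cannot estimate $\VA$ within a factor depending only on $d$.
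\end{remark}

\begin{remark}
The lower bounds do not depend on having few phases. Splitting a material $M$ into $N$ phases $(1+j\delta)M$, $j=1,\dots,N$, changes $\VA$ and $\VT$ by a factor of at most $1+N\delta$. Thus Theorem \ref{main} also holds with any fixed number $N\ge2$ of materials whose smallest eigenvalues are distinct.
\end{remark}

\subsection{A Prescribed Number of States}

We now prove the lower bounds in Theorem \ref{rate}. We keep the material \eqref{crystal}, but use only one source on each scale. All constants $c,C>0$ depend only on $d$.

Let $e=1$ if $d=2$, and $e=2$ if $d\ge3$. Fix an integer $p\ge2$ and put $n=p^e$. Let $v_1,\dots,v_n$ be the integer vectors $(p,j_1,\dots,j_e,0,\dots,0)$ with $1\le j_1,\dots,j_e\le p$. For a positive integer $L$ and a cutoff $\zeta\in C_c^\infty(Y)$, set
\[
\xi_i=\frac{v_i}{|v_i|},\qquad
\psi_i(x)=\cos(2\pi L2^iv_i\cdot x),\qquad
\varphi_i(x)=\sqrt{\frac2n}\,\zeta(x)\frac{\sin(2\pi L2^iv_i\cdot x)}{2\pi L2^i|v_i|}.
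\]
Choose first $\zeta$ close to $1$ in $L^2$, and then $L$ large, so that
\begin{equation}\label{wave}
\bigl\|\nabla\varphi_i-\sqrt{2/n}\,\psi_i\xi_i\bigr\|_{L^2(Y)}\le n^{-3},\qquad i=1,\dots,n.
\end{equation}
Let $w=\sum_i\varphi_i$. Any nonempty product of distinct $\psi_i$ has mean zero, because all $v_i$ have first coordinate $p$ and no nonempty signed sum of distinct powers of $2$ vanishes. In particular the $\psi_i$ are orthogonal, and \eqref{wave} gives $\int_Y|\nabla w|^2\ge1/2$.

\medskip\noindent\emph{Choice of the flux.}
Let $A\in L^\infty(Y;\lG)$ and $b=A^{-1}$. Let $\nu$ be a unit eigenvector for the largest eigenvalue of $\int_Yb$, and let $\Pi$ be the orthogonal projection onto $\nu^\perp$. Put $\delta_i=|\Pi\xi_i|$.

For $j\ge2$, the $j$-th smallest of the $\delta_i$ is at least $cj^{1/e}/p$. Indeed, among any $j$ of the vectors $v_i$, two differ by at least $j^{1/e}-1$ in some coordinate. The sine of the angle between these two is
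\[
\frac{|v_i\wedge v_{i'}|}{|v_i||v_{i'}|}\ge\frac{j^{1/e}-1}{3p}.
\]
It is also at most $\delta_i+\delta_{i'}$, since the sine of the angle is a metric on lines.

Let $i_0$ be an index with the smallest $\delta_i$. Put $z_{i_0}=\xi_{i_0}$, and $z_i=\Pi\xi_i/\delta_i^2$ for $i\ne i_0$. Then $z_i\cdot\xi_i=1$, $|z_i|\le Cp$, and
\begin{equation}\label{var}
\frac2n\sum_{i\ne i_0}|z_i|^2\le\frac{Cp^2}n\sum_{j=2}^nj^{-2/e}\le B_n,
\qquad
B_n:=\begin{cases}Cn,&d=2,\\ C\log n,&d\ge3.\end{cases}
\end{equation}
Define
\[
\tau=\sum_iL_{\xi_i,z_i}\nabla\varphi_i,\qquad X=\sqrt{\frac2n}\sum_{i\ne i_0}\psi_iz_i.
\]
The field $X$ is orthogonal to $\nu$. By \eqref{turn} and \eqref{wave}, $\|\tau-X\|_{L^2}\le n^{-1/2}+Cpn^{-2}$. Using (E3), (E1) and $b\le\Id$, we find
\begin{equation}\label{EX}
E_Y(A,\nabla w)\le\int_Yb\tau\cdot\tau\le2\int_YbX\cdot X+\frac Cn.
\end{equation}

\medskip\noindent\emph{Size of the flux.}
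We use the classical Riesz product argument for lacunary sums (cf.\ \cite{Ru}). For real $\gamma_i$, convexity gives $\exp(\gamma_i\psi_i)\le\cosh\gamma_i+\psi_i\sinh\gamma_i$. Multiplying and integrating,
\[
\int_Y\exp\Bigl(\sum_i\gamma_i\psi_i\Bigr)\le\prod_i\cosh\gamma_i\le\exp\Bigl(\frac12\sum_i\gamma_i^2\Bigr).
\]
By \eqref{var} and the exponential Markov inequality, applied to each coordinate of $X$,
\[
\bigl|\{x\in Y:|X|^2>\lambda\}\bigr|\le2d\exp\Bigl(-\frac\lambda{2dB_n}\Bigr).
\]
Set $\Lambda=4dB_n\log n$, a number independent of $A$. Integration over $\lambda>\Lambda$ gives
\begin{equation}\label{tail}
\int_Y(|X|^2-\Lambda)_+\le\frac{4d^2B_n}{n^2}\le\frac Cn.
\end{equation}

\medskip\noindent\emph{Conclusion.}
By \eqref{mean}, the second largest eigenvalue of $b$ is at most $1/t$. For a unit vector $\nu'\perp\nu$, the sum $b\nu\cdot\nu+b\nu'\cdot\nu'$ is at most the sum of the two largest eigenvalues of $b$. With $h=\|b\|-b\nu\cdot\nu+1/t$, it follows that
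\[
bX\cdot X\le|X|^2\min\{1,h\}\le\Lambda h+(|X|^2-\Lambda)_+.
\]
The choice of $\nu$ gives $\int_Yh=\int_Y\|b\|-\|\int_Yb\|+1/t$. Hence \eqref{EX} and \eqref{tail} establish \eqref{one} with
\[
r=1,\qquad\Phi(b)=2\Lambda\|b\|,\qquad c_0=\frac{2\Lambda}t+\frac Cn.
\]
Since $t\ge\sqrt\rho/(d-1)$, Lemma \ref{stack} provides $m$ sources for which
\[
\frac{\VA}{\VT}\le C\Bigl(\frac\Lambda k+\frac1n\Bigr),\qquad k=\min\{m,\sqrt\rho\}.
\]
For $d\ge3$ we have $\Lambda\le C\log^2n$, and we take $p=\lceil\sqrt k\,\rceil+1$. For $d=2$ we have $\Lambda\le Cn\log n$, and we take $p=\lceil\sqrt{k/\log(2k)}\,\rceil+1$. These choices give the two lower bounds and complete the proof of Theorem \ref{rate}.

\section{Spherically Symmetric Problems}

Let $\Omega$ be a ball centred at the origin. Call $f=(f_1,\dots,f_m)$ an \emph{invariant family} if, for each $R\in O(d)$, there is an orthogonal $m\times m$ matrix $\pi_R$ with $f(Rx)=\pi_Rf(x)$. For such a family, rotating a design does not change its total energy.

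Radial sources correspond to $\pi_R=\Id$. If they are square integrable, then $\VA=\VT$ by \cite[Section 5]{GIV}. The next result shows that symmetry of the total energy alone gives no improvement of the general bound.

\begin{theorem}
Let $\Omega$ be a ball centred at the origin, and let $\rho\ge1$. The supremum of $\VT/\VA$ over all materials satisfying \eqref{anis}, all amounts, all $m$ and all nonzero invariant families of $m$ polynomial sources equals $\max\{d,s\}$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{main}(a). For the lower bound, we may take $\Omega$ to be the unit ball. Fix $\gamma<\max\{d,s\}$. Subsections \ref{iso} and \ref{aniso} provide materials, amounts and sources $f=-\Delta w$, with $w\in C_c^\infty(\Omega)^m$, such that
\begin{equation}\label{strict}
I(\bar\theta)>\gamma\VA,
\end{equation}
where $\bar\theta$ is the constant element of $\lT$.

Both sides of \eqref{strict} are continuous in $w\in H^1_0(\Omega)^m$. Approximate $w/(1-|x|^2)$ by polynomials in $C^1(\overline\Omega)$. We may thus assume that every $w_i$ lies in the space
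\[
Z=\{(1-|x|^2)P(x):\ P\text{ a polynomial},\ \deg P\le n\}
\]
for some $n$. This space is finite dimensional and invariant under $O(d)$.

For each $A$, the energy $J(A)$ is a linear function of the tensor $\Sigma=\sum_iw_i\otimes w_i\in Z\otimes Z$. Hence $I(\bar\theta)$ is linear in $\Sigma$, and $\VA$ is convex in $\Sigma$. Both are invariant under $O(d)$. Reflections cause no difficulty here, since each $M_j$ commutes with a reflection. Replacing $\Sigma$ by its mean $\bar\Sigma$ over $O(d)$ therefore preserves $I(\bar\theta)$ and does not increase $\VA$.

Write the positive semidefinite tensor $\bar\Sigma$ as $\sum_i\bar w_i\otimes\bar w_i$, with linearly independent $\bar w_i\in Z$. For $R\in O(d)$, the functions $\bar w_i(Rx)$ give another such decomposition of $\bar\Sigma$, so they are related to the $\bar w_i$ by an orthogonal matrix. Thus $-\Delta\bar w$ is an invariant family of polynomials. It satisfies \eqref{strict}, and consequently $\VT>\gamma\VA$.
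\end{proof}

\end{document}
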